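# ON THE CHOICE OF THE BASIS AND THE ATTAINABLE ACCURACY IN SIMPLER GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simpler GMRES solves a real nonsingular system $Ax=b$ of order $N$ using an orthonormal basis $w_1,w_2,\dots$ of the shifted Krylov subspace. Liesen, Rozložník and Strakoš expressed the condition number of its search basis through the residual norm. We extend their identity to all bases whose $k$-th vector is a unit combination of $w_k$ and the $k$-th residual, and we determine the condition number within a factor of nine for any number $n$ of steps. In exact arithmetic, selecting one of the two vectors at each step gives at best a worst-case condition number of order $\sqrt n$, while a plane rotation of them gives one. We then analyze the modified Gram-Schmidt implementation with zero initial approximation and unit roundoff $u$, assuming that $N^3u\kappa_F(A)$ is sufficiently small, where $\kappa_F(A)=\|A\|_F\|A^{-1}\|$. With the rotation, the backward error is $O(k^2Nu)$ at some step $k\le N$, without any assumption on the computed basis. With the original basis, the relative residual is $O(k^3Nu)\kappa_F(A)$ at some step $k\le N$. An example shows that the condition number cannot be dropped from this bound.

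**Key words.** linear systems, least squares problems, minimal residual methods, simpler GMRES, condition number, rounding errors, backward stability

**AMS subject classifications.** 65F10, 65F25, 65F35, 65G50

## 1. Introduction.

Let $A\in\mathcal R^{N,N}$ be nonsingular, let $b\in\mathcal R^N$, and let $r_0=b-Ax_0$ be the residual of an initial approximation to the solution of $Ax=b$. A minimal residual (MR) method such as GMRES [14] determines

$$x_k\in x_0+\mathcal K_k,\qquad r_k\equiv b-Ax_k\perp A\mathcal K_k,\qquad \mathcal K_k\equiv\mathrm{span}\{r_0,\dots,A^{k-1}r_0\}. \tag{1.1}$$

Write $\rho_k\equiv\|r_k\|$ and $p_k\equiv r_k/\rho_k$. Given any basis $Z_{k-1}=[z_0,\dots,z_{k-1}]$ of $\mathcal K_k$, one obtains $x_k$ from a QR-factorization and a triangular system,

$$AZ_{k-1}=W_kS_k,\qquad S_kt_k=W_k^Tr_0,\qquad x_k=x_0+Z_{k-1}t_k, \tag{1.2}$$

where $W_k=[w_1,\dots,w_k]$. The *simpler GMRES* of Walker and Zhou [15] takes $z_0=p_0$ and $z_k=w_k$. Liesen, Rozložník and Strakoš [11, Theorem 2.3] determined the singular values of $[r_0\gamma,W_n]$ for $\gamma>0$, and deduced

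$$\frac{\rho_n}{\rho_0}=\frac{2\kappa([p_0,W_n])}{\kappa([p_0,W_n])^2+1}. \tag{1.3}$$

Convergence thus makes this basis ill-conditioned, which they identified as a numerical weakness of the method.

Two remedies have been proposed; see also the survey [16, Section 2.3]. Jiránek, Rozložník and Gutknecht [10] used $z_k=p_k$, which works well unless the residual norm nearly stagnates. Jiránek and Rozložník [9] switched between $p_k$ and $w_k$ according to a threshold on $\rho_k/\rho_{k-1}$. For a suitable threshold the condition number grows at most linearly with the number of steps. These conditioning results assume exact arithmetic. The rounding error bounds of [10], like those of the general framework [3], depend on the condition number of the basis that is actually computed.

In Section 2 we extend the identities of [11] to a class containing all these bases, and we derive lower and upper bounds that differ by an absolute constant. In Section 3 we find the best order of conditioning obtainable by switching. We also show that the coordinates of $x_k-x_0$ in the original basis obey a bound that does not depend on the residual reduction. Section 4 describes a variant with an orthonormal search basis. In Section 5 we carry the conditioning results over to the computed vectors, prove backward stability of this variant, and bound the accuracy attained by the original method. That section assumes $x_0=0$ and a numerically nonsingular $A$.

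Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm, $\sigma_i(X)$ the $i$-th largest singular value and $X^\dagger$ the Moore-Penrose inverse. We set $\kappa(X)=\|X\|\|X^\dagger\|$ and $\kappa_F(A)=\|A\|_F\|A^{-1}\|$. Empty products equal one.

## 2. Basic relations for nested least squares residuals.

Let $W_n$, $n\ge1$, be any matrix with orthonormal columns, and let $r_0$ lie outside its range. The least squares problems $W_ky\approx r_0$ have the residuals $r_k=r_{k-1}-\zeta_kw_k$, where $\zeta_k=w_k^Tr_0$. With $\rho_k$ and $p_k$ as above, define $c_0\equiv1$, $v_0\equiv p_0$ and

$$c_k\equiv\zeta_k/\rho_{k-1},\qquad s_k\equiv\rho_k/\rho_{k-1},\qquad v_k\equiv c_kp_k-s_kw_k. \tag{2.1}$$

Then $c_k^2+s_k^2=1$ and

$$p_{k-1}=c_kw_k+s_kp_k,\qquad p_k=s_kp_{k-1}+c_kv_k=\sum_{j=0}^kc_js_{j+1}\cdots s_k\,v_j. \tag{2.2}$$

The unit vector $v_k$ is orthogonal to $w_1,\dots,w_{k-1},p_{k-1}$, whose span contains $v_0,\dots,v_{k-1}$. Hence $V_n\equiv[v_0,\dots,v_n]$ has orthonormal columns. These relations are classical in the context of MR methods [4, 1].

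We consider the matrices $Z_n=[z_0,\dots,z_n]$ with

$$z_0=p_0,\qquad z_k=\alpha_kw_k+\beta_kp_k,\qquad \alpha_k^2+\beta_k^2=1. \tag{2.3}$$

Equivalently,

$$z_k=a_kp_{k-1}+d_kv_k,\qquad a_k\equiv\alpha_kc_k+\beta_ks_k,\qquad d_k\equiv\beta_kc_k-\alpha_ks_k. \tag{2.4}$$

Thus $Z_n$ has full column rank if and only if $d_1\cdots d_n\ne0$. We begin with an identity that determines all singular values.

**THEOREM 2.1.** *Let $\gamma>0$ and $X_n\equiv[r_0\gamma,z_1,\dots,z_n]$, with $z_k$ as in (2.3). Then*

$$\det(X_n^TX_n-\lambda I)=[1,\,0]\;P_n\cdots P_1\begin{bmatrix}\gamma^2\rho_0^2-\lambda\\ \gamma^2\rho_0^2\end{bmatrix},\qquad P_k\equiv\begin{bmatrix}1-\lambda&-a_k^2\\ \beta_k^2&(1-\lambda)s_k^2-2a_k\beta_ks_k\end{bmatrix}. \tag{2.5}$$

*Proof.* Both sides are polynomials, so we may take $\lambda<0$. Put $G_k=X_k^TX_k-\lambda I$, $y_k=X_k^Tp_k$, $D_k=\det G_k$ and $\psi_k=y_k^TG_k^{-1}y_k$. Since $X_{k-1}^Tv_k=0$,

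$$G_k=\begin{bmatrix}G_{k-1}&a_ky_{k-1}\\ a_ky_{k-1}^T&1-\lambda\end{bmatrix},\qquad y_k=\begin{bmatrix}s_ky_{k-1}\\ \beta_k\end{bmatrix}.$$

Block elimination with the Schur complement $\omega=1-\lambda-a_k^2\psi_{k-1}$ gives

$$D_k=\omega D_{k-1},\qquad \psi_k=s_k^2\psi_{k-1}+(\beta_k-a_ks_k\psi_{k-1})^2/\omega.$$

In the product $D_k\psi_k$ the terms with $\psi_{k-1}^2$ cancel. Consequently $[D_k,D_k\psi_k]^T=P_k[D_{k-1},D_{k-1}\psi_{k-1}]^T$. Finally, $D_0=\gamma^2\rho_0^2-\lambda$ and $D_0\psi_0=\gamma^2\rho_0^2$. □

For $z_k=w_k$ the matrices $P_k$ are triangular, and (2.5) becomes

$$(1-\lambda)^{n-1}\{\lambda^2-(1+\gamma^2\rho_0^2)\lambda+\gamma^2\rho_n^2\}.$$

Its roots give the identities (2.7)–(2.8) of [11, Theorem 2.3], and hence (1.3). To locate the extreme roots in general, we use the discrete form of Muckenhoupt's weighted Hardy inequality [12]. The standard proof is included for completeness.

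**LEMMA 2.2.** *Let $X$ be upper triangular with entries $X_{jk}=\xi_j\mu_{j+1}\cdots\mu_k\eta_k$, $j\le k$. Let $B$ be the maximum over $i$ of the norm of the submatrix with rows $j\le i$ and columns $k\ge i$. Then $B\le\|X\|\le2B$.*

*Proof.* The lower bound is clear. The submatrices have rank at most one, so taking absolute values preserves $B$ and does not decrease $\|X\|$. By continuity we may assume that all parameters are positive, and after rescaling $\xi_j$ and $\eta_k$, that all $\mu_j=1$.

Put $F_i=\sum_{j\le i}\xi_j^2$ and $H_i=\sum_{k\ge i}\eta_k^2$. Then $F_iH_i\le B^2$, and telescoping gives

$$\sum_{j\le k}\xi_j^2F_j^{-1/2}\le2F_k^{1/2},\qquad \sum_{k\ge j}\eta_k^2H_k^{-1/2}\le2H_j^{1/2}.$$

By the Cauchy-Schwarz inequality,

$$\|X^Ty\|^2\le2\sum_k\eta_k^2F_k^{1/2}\sum_{j\le k}F_j^{1/2}y_j^2\le2B\sum_jy_j^2F_j^{1/2}\sum_{k\ge j}\eta_k^2H_k^{-1/2}\le4B^2\|y\|^2.\qquad\square$$

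**THEOREM 2.3.** *Suppose that $Z_n$ in (2.3) has full column rank. Starting from $f_0=1$ and $g_{n+1}=h_{n+1}=0$, define*

$$f_k=\frac{c_k^2+\alpha_k^2f_{k-1}}{d_k^2},\qquad g_k=a_k^2+s_k^2g_{k+1},\qquad h_k=\frac{a_k^2+\alpha_k^2h_{k+1}}{d_k^2},$$

$$\Gamma_+\equiv\max_{1\le k\le n}\max\{1,\,g_k^{1/2}\},\qquad \Gamma_-\equiv\max_{1\le k\le n}\max\{|d_k|^{-1},\,(f_{k-1}h_k)^{1/2}\}.$$

*Then $\Gamma_+\le\|Z_n\|\le3\Gamma_+$ and $\Gamma_-\le\|Z_n^\dagger\|\le3\Gamma_-$. In particular,*

$$\Gamma_+\Gamma_-\le\kappa(Z_n)\le9\,\Gamma_+\Gamma_-. \tag{2.6}$$

*Proof.* Put $d_0=1$. By (2.2) and (2.4), $Z_n=V_nT$, where $T$ is upper triangular with

$$T_{kk}=d_k,\qquad T_{jk}=c_js_{j+1}\cdots s_{k-1}a_k\quad(j<k).$$

Insert $v_k=(z_k-a_kp_{k-1})/d_k$ into (2.2) and use $\alpha_k=a_kc_k-d_ks_k$. This gives $p_k=\mu_kp_{k-1}+(c_k/d_k)z_k$ with $\mu_k=-\alpha_k/d_k$. Therefore

$$(T^{-1})_{kk}=\frac1{d_k},\qquad (T^{-1})_{jk}=-\frac{c_j}{d_j}\,\mu_{j+1}\cdots\mu_{k-1}\,\frac{a_k}{d_k}\quad(j<k).$$

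The submatrices of $T$ and $T^{-1}$ with rows $j<i$ and columns $k\ge i$ are outer products. Their squared norms are $\|p_{i-1}\|^2g_i=g_i$ and $f_{i-1}h_i$, respectively. Together with $T_{00}=1$ and the diagonal of $T^{-1}$, they give the lower bounds.

After deleting the first column and the last row, the strictly upper triangular parts of $T$ and $T^{-1}$ have the form required in Lemma 2.2. Their norms are thus at most $2\Gamma_+$ and $2\Gamma_-$. The diagonal parts have norms at most $\Gamma_+$ and $\Gamma_-$. □

The bases in [15, 10, 9] are *switching bases*: for some set $J=\{j_0,\dots,j_m\}$ with $0=j_0<\dots<j_m\le n$, one has $z_k=p_k$ if $k\in J$ and $z_k=w_k$ otherwise. For them the result takes a more explicit form.

**THEOREM 2.4.** *Let $Z_n$ be a switching basis of full column rank. Put $j_{m+1}\equiv n+1$, $\zeta_{n+1}\equiv\rho_n$ and*

$$\Lambda\equiv\max_{0\le i\le m}\frac{\rho_{j_i}}{|\zeta_{j_{i+1}}|},\qquad L\equiv\max_{j\in J}\sum_{k\in J,\,k\ge j}\frac{\rho_k^2}{\rho_j^2}.$$

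*Then*

$$\sqrt L\le\|Z_n\|\le\sqrt{1+4L},\qquad \sqrt{2\Lambda^2-1}\le\|Z_n^\dagger\|\le\Lambda+\sqrt{\Lambda^2-1}, \tag{2.7}$$

*and consequently $\Lambda\sqrt L\le\kappa(Z_n)\le2\sqrt5\,\Lambda\sqrt L$.*

*Proof.* Note that $\Lambda,L\ge1$. Since $p_j^Tp_k=\rho_k/\rho_j$ for $j\le k$, we have $\|Z_n\|^2\ge\max_{j\in J}\|Z_n^Tp_j\|^2\ge L$. By (2.2), Lemma 2.2 applies to the columns $p_k$, $k\in J$, with $\xi_j=c_j$, $\mu_j=s_j$ and $\eta_k$ the indicator of $J$. Here $B^2\le L$. The remaining columns are orthonormal, so $\|Z_n\|^2\le4L+1$.

Put $w_{n+1}=p_n$ and write $[w_1,\dots,w_{n+1}]=Z_nC$, so that $\|C\|=\|Z_n^\dagger\|$. For $l\le n$ outside $J$ we have $w_l=z_l$. For $j=j_i$ and $k=j_{i+1}$,

$$w_k=\frac{\rho_j}{\zeta_k}z_j-\frac1{\zeta_k}\Big(\sum_{j<l<k}\zeta_lz_l+\rho_kz_k\Big),$$

where $\rho_kz_k$ is omitted if $k=n+1$. The squares of the coefficients in parentheses sum to $\rho_j^2-\zeta_k^2$. This column of $C$ therefore has squared norm $2\rho_j^2/\zeta_k^2-1$, which proves the lower bound.

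The entries $\rho_j/\zeta_k$ and the unit entries from $w_l=z_l$ form a scaled permutation matrix of norm $\Lambda$. The rest of $C$ has columns with disjoint supports, and its norm is $\sqrt{\Lambda^2-1}$. □

Since $\zeta_k^2=\rho_{k-1}^2-\rho_k^2$, the quantities $\Lambda$ and $L$ depend only on $J$ and the residual norms. For $J=\{0\}$ they equal $\rho_0/\rho_n$ and $1$. Earlier bounds for the residual and the adaptive bases were given in [10, 9]. The new feature of Theorems 2.3 and 2.4 is that the lower and upper bounds agree within a constant, for every $n$ and every convergence curve.

## 3. The choice of the basis and the convergence curve.

Now let $w_1,\dots,w_k$ span $A\mathcal K_k$ for each $k\le n$, and assume $\rho_n>0$. The vectors $r_k$ of Section 2 are then the MR residuals. The vectors $v_0,\dots,v_k$ span $\mathcal K_{k+1}$, so they are the Arnoldi vectors up to signs. We compare three rules:

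- the *original rule* $z_k=w_k$ of [15];
- the *threshold rule* of [9], where $z_k=p_k$ if $\rho_k\le\nu\rho_{k-1}$ and $z_k=w_k$ otherwise, for a given $0<\nu<1$;
- the *rotation rule* $(\alpha_k,\beta_k)=(-s_k,c_k)$.

**THEOREM 3.1.** *Let $1\le n<N$, and consider systems of order $N$ with $\rho_n>0$ in exact arithmetic.*

*(i) The threshold rule with $\nu^2=n/(n+1)$ always gives $\kappa(Z_n)\le8(n+1)$. For every $\nu\in(0,1)$ there is a system for which the threshold rule gives $\kappa(Z_n)\ge\lfloor(n-1)/3\rfloor$.*

*(ii) There is a system for which every switching basis has $\kappa(Z_n)\ge\sqrt{2n+1}$. Conversely, include $k$ in $J$ exactly when*

$$\rho_k^2\le\rho_j^2/2\quad\text{and}\quad\zeta_k^2\ge\rho_j^2/(2n+2), \tag{3.1}$$

*where $j$ is the last index included before $k$. Then $\kappa(Z_n)\le6\sqrt{2n+2}$ for every system.*

*(iii) The rotation rule always gives $\kappa(Z_n)=1$.*

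*Proof.* We use the fact that every sequence $\rho_0\ge\dots\ge\rho_{N-1}>0$ is the MR convergence curve of some system of order $N$ [7].

(i) For $k\ge1$ we have $c_k^2\ge1-\nu^2$ if $k\in J$, and $s_k>\nu$ otherwise. Thus $\Lambda^2\le\nu^{-2n}/(1-\nu^2)\le e(n+1)$ for the given $\nu$. Since $L\le n+1$, Theorem 2.4 gives the upper bound.

For the lower bound we may assume $m\equiv\lfloor(n-1)/3\rfloor\ge1$. Prescribe $s_k=\nu$ for $k\le m$ and for $k=n$. Prescribe $s_k=\nu'\in(\nu,1)$ for the other indices, of which there are at least $2m$. Then

$$L\ge(m+1)\nu^{2m},\qquad \Lambda^2\ge(\nu')^{-4m}/(1-\nu^2).$$

Because $\nu^{-2m}\ge1+m(1-\nu^2)$, we obtain $\Lambda^2L\ge m^2$ when $\nu'$ is close enough to $\nu$.

(ii) Prescribe $\rho_k^2=1-k/(n+1)$. Then $\zeta_k^2=1/(n+1)$ for $1\le k\le n+1$. Hence $\Lambda^2=n+1$ for every $J$, and (2.7) gives the lower bound.

Under (3.1) we have $L\le2$. Let $j$ be the last element of $J$, and let $l\ge j$ be the last index with $\rho_l^2>\rho_j^2/2$. Every later step violates the second condition in (3.1), so

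$$\rho_n^2\ge\rho_j^2\Big(\frac12-\frac n{2n+2}\Big)=\frac{\rho_j^2}{2n+2}.$$

Together with (3.1) this gives $\Lambda^2\le2n+2$, and (2.7) applies.

(iii) In this case $Z_n=V_n$. □

Linear growth for a tuned threshold is known from [9]. Theorem 3.1 shows that no threshold improves this order, that a different switching rule does, and that no switching rule gives a bound independent of $n$.

We return to the original rule. By (1.3), its condition number is about $\rho_0/\rho_n$, and one might expect the coordinate vector in (1.2) to grow accordingly. The next theorem limits this growth. With Section 5 in mind, we do not require orthogonality.

**THEOREM 3.2.** *Let $W=[w_1,\dots,w_k]$ have linearly independent unit columns, let $\|p\|=1$, and let $S\in\mathcal R^{k,k}$ be nonsingular and upper triangular. Put $Z=[p,w_1,\dots,w_{k-1}]$, $Y=ZS^{-1}$ and $t=S^{-1}W^\dagger p$. Then*

$$e_1^Tt=\operatorname{trace}(W^\dagger Y),\qquad \|t\|\le(2k+1)\|W^\dagger\|^2\|Y\|. \tag{3.2}$$

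*In particular, in exact arithmetic the original rule gives*

$$\|t_k\|\le(2k+1)\|A^{-1}\|\rho_0. \tag{3.3}$$

*Proof.* The matrix $W^\dagger Y$ has the same trace as

$$S^{-1}W^\dagger Z=[t,S^{-1}e_1,\dots,S^{-1}e_{k-1}].$$

Since $S^{-1}$ is upper triangular, only the first diagonal entry can be nonzero. This proves the identity.

Put $\omega=\|W^\dagger\|\ge1$, so that $|e_1^Tt|\le k\omega\|Y\|$. The vector $t'$ of the remaining entries of $t$ satisfies

$$[w_1,\dots,w_{k-1}]\,t'=YW^\dagger p-(e_1^Tt)\,p.$$

Hence $\|t'\|\le(k+1)\omega^2\|Y\|$, and (3.2) follows. For (3.3), use $Y=A^{-1}W_k$ and $t_k=\rho_0t$. □

In exact arithmetic the trace is the sum of the reciprocal harmonic Ritz values. The identity then also follows from the known fact that these values are the roots of the residual polynomial [5]. The proof above has the advantage that it applies to computed quantities.

## 4. Implementation.

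As in [11], we apply the modified Gram-Schmidt process both to the vectors $Az_{k-1}$ and to the right hand side. The algorithm is listed in the Appendix. The rotation rule changes only the choice of the next search vector, to

$$z_k=\frac{\zeta_k}{\rho_{k-1}}\,p_k-\frac{\rho_k}{\rho_{k-1}}\,w_k. \tag{4.1}$$

This costs $O(N)$ operations and involves no parameter. No Hessenberg matrix has to be factored.

The relation (4.1) itself is not new. It is used to obtain residuals from Arnoldi vectors in [1]. For orthogonal $A$, where $S_k=I$, the resulting recurrence is essentially Gragg's isometric Arnoldi process [6]. Here it supplies the search basis in (1.2) for general $A$.

The vectors $z_j$ need not be stored. Write $t_k=(\tau_0,\dots,\tau_{k-1})^T$ and $\eta_0=\tau_0$. Then (2.2) and (2.3) give

$$\xi_j=c_j\eta_{j-1}+\alpha_j\tau_j,\qquad \eta_j=s_j\eta_{j-1}+\beta_j\tau_j,\qquad Z_{k-1}t_k=\sum_{j=1}^{k-1}\xi_jw_j+\eta_{k-1}p_{k-1}. \tag{4.2}$$

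Thus $k+O(1)$ vectors of length $N$ suffice.

## 5. Numerical stability.

Let $x_0=0$ and $b\ne0$. We use the standard floating point model with unit roundoff $u$, without underflow or overflow. We also use the usual bounds for inner products, matrix-vector products and back substitution [8, Chapters 3 and 8]. Put $\delta\equiv Nu$. The symbol $O(\chi)$ denotes a quantity whose norm is at most an absolute constant times $\chi$; no higher order terms are neglected. The normwise backward error is

$$\operatorname{be}(x)\equiv\frac{\|b-Ax\|}{\|b\|+\|A\|_F\|x\|}.$$

### 5.1. Relations for the computed quantities.

Computed quantities carry bars. In this section the unbarred symbols are defined from the computed ones, and do not refer to an exact run:

$$w_j\equiv\frac{\bar w_j}{\|\bar w_j\|},\qquad p_j\equiv\frac{\bar r_j}{\|\bar r_j\|},\qquad (c_j,s_j)\equiv\frac{(\bar\zeta_j,\|\bar r_j\|)}{(\bar\zeta_j^2+\|\bar r_j\|^2)^{1/2}}.$$

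We consider rules whose computed coefficients equal $(\alpha_j,\beta_j)+O(\delta)$ for a unit vector $(\alpha_j,\beta_j)$. Switching rules have exact coefficients. For the rotation rule we may take $(\alpha_j,\beta_j)=(-s_j,c_j)$, by (5.7) below. Define $z_j$ by (2.3), so that $\bar z_j=z_j+O(\delta)$.

Let $Q_k\equiv[W_k,p_k]$, and let $U_k$ be the strictly upper triangular part of $W_k^TW_k$. Let $M_k\in\mathcal R^{k+1,k+1}$ be the matrix (2.3) formed with the same scalars, but with $w_j$ replaced by $e_j$ and $p_k$ by $e_{k+1}$. Its vectors $p_{k-1},\dots,p_0$ are given by the first relation in (2.2). The results of Section 2 apply to $M_k$ exactly, and $M_0=1$.

If the vector to be normalized to $\bar w_k$ vanishes, we formally set $\bar S_{kk}=0$ and $\bar w_k=e_1$. Theorem 5.2 will exclude this case.

**LEMMA 5.1.** *There is an absolute constant $C_0$ with the following property. Put $\varepsilon_k\equiv C_0k^2Nu$. Suppose that $1\le k\le N$, $\varepsilon_k\le1$ and $\bar r_0,\dots,\bar r_{k-1}\neq0$. Then*

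$$\|AZ_{k-1}-W_k\bar S_k\|\le\varepsilon_k\|A\|_F,\qquad \|U_k\bar S_k\|\le\varepsilon_k\|A\|_F. \tag{5.1}$$

*If $\bar S_k$ is nonsingular and $\phi_k\equiv\|b\|+\|A\|_F\|\bar t_k\|$, then*

$$\|\bar x_k-Z_{k-1}\bar t_k\|\le\varepsilon_k\|\bar t_k\|, \tag{5.2}$$

$$\max\{\|b-W_k\bar S_k\bar t_k-\bar r_k\|,\ \|W_k^T\bar r_k\|,\ \|b-A\bar x_k-\bar r_k\|\}\le\varepsilon_k\phi_k. \tag{5.3}$$

*Here $\bar x_k$ may be formed directly or by (4.2). If $\bar r_k\ne0$, then*

$$\|Z_k-Q_kM_k\|\le\varepsilon_k,\qquad \|\bar Z_k-Q_kM_k\|\le\varepsilon_k. \tag{5.4}$$

*Proof.* We take $C_0\ge100$, so that $k^2\delta\le1/100$. One computed projection of a vector $y$ against $\bar w_i=w_i+O(\delta)$ produces

$$h=w_i^Ty+O(\delta)\|y\|,\qquad y'=y-hw_i+O(\delta)\|y\|.$$

Consequently

$$w_i^Ty'=O(\delta)\|y\|,\qquad h^2+\|y'\|^2=(1+O(\delta))\|y\|^2. \tag{5.5}$$

Project $y=y^{(0)}$ successively against $\bar w_1,\dots,\bar w_j$, $j\le k$, with coefficients $h_i$ and results $y^{(i)}$. By (5.5), all of these are $O(\|y\|)$. Summing the updates gives

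$$y^{(i)}=\sum_{l=i+1}^jh_lw_l+y^{(j)}+O(k\delta)\|y\|,\qquad w_i^T\Big(\sum_{l=i+1}^jh_lw_l+y^{(j)}\Big)=O(k\delta)\|y\|. \tag{5.6}$$

The first relation holds for $0\le i\le j$. The second follows from it and (5.5) for $1\le i\le j$.

Apply (5.6) to $y=\mathrm{fl}(A\bar z_j)=Az_j+O(\delta)\|A\|_F$, $j<k$. The normalization gives $y^{(j)}=\bar S_{j+1,j+1}w_{j+1}+O(\delta)\|y\|$. Thus every column of $AZ_{k-1}-W_k\bar S_k$ and every entry of $U_k\bar S_k$ is $O(k\delta)\|A\|_F$. Both norms in (5.1) are therefore $O(k^2\delta)\|A\|_F$.

Next apply (5.6) to $y=b$. With $\bar\zeta=(\bar\zeta_1,\dots,\bar\zeta_k)^T$,

$$b=W_k\bar\zeta+\bar r_k+O(k\delta)\|b\|,\qquad U_k\bar\zeta+W_k^T\bar r_k=O(k^{3/2}\delta)\|b\|.$$

Back substitution has a componentwise backward error $O(ku)$, and $\|\bar S_k\|_F=O(k)\|A\|_F$. Since $k\le N$,

$$\bar\zeta=\bar S_k\bar t_k+O(k\delta)\|A\|_F\|\bar t_k\|.$$

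Using $\|W_k\|\le\sqrt k$, $\|U_k\|\le k$ and the bound for $U_k\bar S_k$, we find that the first two norms in (5.3) are $O(k^2\delta)\phi_k$.

A single projection of $\bar r_{j-1}$, together with (5.5), gives

$$p_{j-1}=c_jw_j+s_jp_j+O(\delta),\qquad c_j=(1+O(\delta))\frac{\bar\zeta_j}{\bar\rho_{j-1}},\qquad s_j=(1+O(\delta))\frac{\bar\rho_j}{\bar\rho_{j-1}}. \tag{5.7}$$

Substitute the first relation repeatedly into (2.3). As $|s_j|\le1$, every column of $Z_k-Q_kM_k$ is $O(k\delta)$. The same holds with $\bar Z_k$. The norms in (5.4) are thus $O(k^{3/2}\delta)$.

Direct summation gives $\bar x_k=Z_{k-1}\bar t_k+O(\delta)\|\bar t_k\|_1$. If (4.2) is used, then all $\bar\xi_j,\bar\eta_j$ are $O(\|\bar t_k\|_1)$, and by (5.7)

$$\bar\xi_jw_j+\bar\eta_jp_j=\bar\eta_{j-1}p_{j-1}+\bar\tau_jz_j+O(\delta)\|\bar t_k\|_1.$$

These errors and the final summation contribute $O(k\delta)\|\bar t_k\|_1$. In both cases the norm in (5.2) is $O(k^{3/2}\delta)\|\bar t_k\|$. Combined with the preceding estimates, this makes the third norm in (5.3) $O(k^2\delta)\phi_k$. It remains to choose $C_0$ larger than all implied constants. □

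The second bound in (5.1) goes back to Björck [2]. Increasing $C_0$ preserves the lemma. We fix it so large that the terms $O(\delta)$ and $O(N\delta)$ in the proofs below are as small as stated there.

### 5.2. The computed basis and the backward error.

We call step $k$ *terminal* if $\|\bar r_k\|\le4\varepsilon_k\phi_k$. The following theorem transfers Section 2 to finite precision arithmetic up to the first terminal step.

**THEOREM 5.2.** *Let $k\ge1$, $K\ge1$ and $\theta\equiv\varepsilon_kK\kappa_F(A)\le1/20$. Suppose that steps $1,\dots,k-1$ have been completed, that none of them is terminal, and that $\|M_j^{-1}\|\le K$ for $0\le j<k$. Then $k\le N$, $\bar S_k$ is nonsingular, and*

$$\tfrac12\sigma_i(M_{k-1})\le\sigma_i(\bar Z_{k-1})\le\tfrac32\sigma_i(M_{k-1}),\qquad i=1,\dots,k, \tag{5.8}$$

$$\|I-W_k^TW_k\|\le5\theta,\qquad \varepsilon_k\|A\|_F\|\bar S_k^{-1}\|\le\tfrac52\theta. \tag{5.9}$$

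*If step $k$ is terminal, then $\operatorname{be}(\bar x_k)\le15K\varepsilon_k$. Otherwise $\|I-Q_k^TQ_k\|\le1/2$ and $k<N$.*

*Proof.* We use induction on $k$ and prove (5.8) for $Z_{k-1}$ as well. For $k=1$ it follows from $\|z_0\|=1$ and $\|\bar z_0\|=1+O(\delta)$. For $k>1$ the induction hypothesis gives $k\le N$ and places the singular values of $Q_{k-1}$ in $[\sqrt{1/2},\sqrt{3/2}]$. Since $\varepsilon_{k-1}\le\sigma_{min}(M_{k-1})/20$, (5.4) implies (5.8) for both matrices.

In particular, $\sigma_{min}(Z_{k-1})\ge1/(2K)$. By (5.1),

$$\sigma_{min}(W_k\bar S_k)\ge\frac{1-2\theta}{2K\|A^{-1}\|}>0,$$

so $\bar S_k$ is nonsingular. Put $\omega=\varepsilon_k\|A\|_F\|\bar S_k^{-1}\|$. The last inequality gives $\omega\le2\theta\|W_k\|/(1-2\theta)$. On the other hand, (5.1) gives $\|U_k\|\le\omega$, and $W_k^TW_k=I+U_k+U_k^T$ gives $\|W_k\|\le1+\omega$. Hence

$$\omega\le\frac{2\theta}{1-4\theta}\le\frac52\theta,$$

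which proves (5.9).

By (5.2), $\|\bar x_k\|\ge(1/(2K)-\varepsilon_k)\|\bar t_k\|\ge\|\bar t_k\|/(3K)$. At a terminal step, (5.3) therefore yields

$$\|b-A\bar x_k\|\le5\varepsilon_k\phi_k\le15K\varepsilon_k(\|b\|+\|A\|_F\|\bar x_k\|).$$

Otherwise $\bar r_k\neq0$, and (5.3) yields $\|W_k^Tp_k\|\le1/4$. Then $\|I-Q_k^TQ_k\|\le5\theta+1/4\le1/2$. The $k+1$ columns of $Q_k$ are thus independent, and $k<N$. □

The idea that a loss of linear independence forces a small backward error is taken from the analysis of classical GMRES by Paige, Rozložník and Strakoš [13]. Here it is combined with (5.4), which reduces the conditioning of the computed basis to that of $M_k$.

**COROLLARY 5.3.** *(i) If $\varepsilon_N\kappa_F(A)\le1/20$, then the rotation rule reaches a first terminal step $k\le N$ without breakdown, and*

$$\kappa(\bar Z_{k-1})\le3,\qquad \operatorname{be}(\bar x_k)\le15\,\varepsilon_k.$$

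*(ii) If $\sqrt N\varepsilon_N\kappa_F(A)\le1/160$, then the threshold rule with $\nu^2=N/(N+1)$ reaches a first terminal step $k\le N$ without breakdown, and $\operatorname{be}(\bar x_k)\le120\sqrt N\,\varepsilon_k$.*

*Proof.* Apply Theorem 5.2 for $k=1,2,\dots$ until a terminal step occurs, which happens at $k=N$ at the latest. In (i) every $M_j$ is orthogonal, so $K=1$.

In (ii), the computed test and (5.7) give $c_j^2\ge1/(N+1)-O(\delta)\ge1/(4N)$ whenever the residual is selected. Any product of at most $N$ of the other $s_j$ is at least $e^{-1/2}(1-O(N\delta))\ge1/2$. Thus $\Lambda\le4\sqrt N$ for every $M_j$, and (2.7) allows $K=8\sqrt N$. □

Part (i) gives simpler GMRES with (4.1) the same kind of backward stability that [13] establishes for classical GMRES. Neither part restricts the convergence curve.

### 5.3. The original simpler GMRES.

For the original rule, an estimate through the condition number bounds the gap between the true and the updated residual by a multiple of $u\rho_0/\rho_{k-1}$. When convergence is gradual, such an estimate certifies a relative residual of only about $\sqrt u$, even for well-conditioned $A$. Theorem 3.2 leads to a different bound.

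**THEOREM 5.4.** *Use the original rule and suppose that $\varepsilon_N\kappa_F(A)\le1/20$. Then a step $k\le N$ is reached without breakdown for which*

$$\|b-A\bar x_k\|\le(45k+320)\,\varepsilon_k\,\kappa_F(A)\,\|b\|. \tag{5.10}$$

*Moreover, $\|\bar t_j\|\le8j\|A^{-1}\|\|b\|$ for all $j\le k$.*

*Proof.* Stop at the first step $k$ which is terminal or satisfies $\|\bar r_k\|\le320\,\varepsilon_k\kappa_F(A)\|b\|$. Consider a step $j\le N$ that is reached, and put $K=1/(20\varepsilon_j\kappa_F(A))\ge1$. If $j\ge2$, then $\varepsilon_j\le4\varepsilon_{j-1}$ implies $\|\bar r_{j-1}\|>80\,\varepsilon_j\kappa_F(A)\|b\|$. By (2.7) and (5.7), for $i<j$,

$$\|M_i^{-1}\|\le\frac2{s_1\cdots s_{j-1}}=\frac{2(1+O(N\delta))\|b\|}{\|\bar r_{j-1}\|}\le\frac{4\|b\|}{\|\bar r_{j-1}\|}\le K.$$

For $j=1$ we have $\|M_0^{-1}\|=1\le K$. Hence Theorem 5.2 applies at step $j$ with $\theta=1/20$. In particular, there is no breakdown and the process stops at some $k\le N$.

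By (5.9),

$$\|W_j\|\le\tfrac98,\qquad \|W_j^\dagger\|^2\le\tfrac43,\qquad \varepsilon_j\|A\|_F\|\bar S_j^{-1}\|\le\tfrac18.$$

With $F=AZ_{j-1}-W_j\bar S_j$ we have $Z_{j-1}\bar S_j^{-1}=A^{-1}(W_j+F\bar S_j^{-1})$. By (5.1), the norm of this matrix is at most $\frac54\|A^{-1}\|$. Since $Z_{j-1}=[b/\|b\|,W_{j-1}]$, Theorem 3.2 shows that $\hat t\equiv\bar S_j^{-1}W_j^\dagger b$ satisfies

$$\|\hat t\|\le\tfrac53(2j+1)\|A^{-1}\|\|b\|\le5j\|A^{-1}\|\|b\|.$$

Furthermore,

$$\hat t-\bar t_j=\bar S_j^{-1}\big\{(W_j^TW_j)^{-1}W_j^T\bar r_j+W_j^\dagger(b-W_j\bar S_j\bar t_j-\bar r_j)\big\},$$

so (5.3) gives

$$\|\hat t-\bar t_j\|\le\tfrac83\varepsilon_j\|\bar S_j^{-1}\|\phi_j\le\tfrac13(\|A^{-1}\|\|b\|+\|\bar t_j\|).$$

It follows that $\|\bar t_j\|\le8j\|A^{-1}\|\|b\|$ and $\phi_j\le9j\kappa_F(A)\|b\|$. Finally, $\|b-A\bar x_k\|\le\|\bar r_k\|+\varepsilon_k\phi_k$, and either stopping condition yields (5.10). □

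For well-conditioned $A$, the original method thus attains a relative residual of order $u$, up to a polynomial factor in $N$. This holds although its basis is ill-conditioned, as (1.3) predicts. The next example shows that the condition number in (5.10) is needed.

**THEOREM 5.5.** *Use binary arithmetic with rounding to nearest and a $q$-bit significand, so that $u=2^{-q}$. Let $\mu$ be a power of two with $\sqrt u\le\mu\le2^{-6}$, and put*

$$A=\operatorname{diag}(1,\mu),\qquad b=\xi\,(1,\mu)^T,\qquad \xi=\mathrm{fl}(1/3).$$

*Use the original rule, and form $\bar x_k$ directly by adding the rounded products in $\bar Z_{k-1}\bar t_k$. Then, for $k=1,2$ and any floating point vector $\bar t_k$,*

$$\|b-A\bar x_k\|\ge u\kappa(A)/16,\qquad \operatorname{be}(\bar x_k)\ge u\kappa(A)/32.$$

*Proof.* Multiplication by $\mu$ is exact and commutes with rounding. Hence $\bar z_0$ and $\bar w_1$ are floating point multiples of $(1,\mu)^T$ and $(1,\mu^2)^T$. Therefore

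$$\bar x_k=\big(\mathrm{fl}(y_1+y_2),\ \mathrm{fl}(\mu y_1+\mu^2y_2)\big)^T$$

for floating point numbers $y_1,y_2$, where $y_2=0$ if $k=1$.

Suppose that $\|b-A\bar x_k\|<u/(16\mu)\le\mu/16$. The two entries of $\bar x_k$ then differ from $\xi$ by less than $\mu/16$ and $1/16$, respectively. Since $u\le2^{-12}$,

$$|y_1+y_2|\le0.34,\qquad \mu y_1+\mu^2y_2\ge0.27.$$

Thus $\mu(1-\mu)y_1\ge0.27-0.34\mu^2>0.26$, and both $|y_1|$ and $|y_2|$ exceed $1/(4\mu)$. Floating point numbers of this size are integer multiples of $h\equiv u/(2\mu)$, which is a power of two with $32u\le h<1$. The sum $y_1+y_2$ is such a multiple too, and it is exactly representable. The distance from $1/3$ to these multiples is $h/3$. The first entry of the residual therefore has modulus at least $(h-u)/3>u/(8\mu)$, a contradiction. As $\kappa(A)=1/\mu$, the first bound is proved.

If $\|\bar x_k\|\le1$, the second bound follows from $\|b\|+\|A\|_F\le2$. Otherwise $\|A^{-1}b\|<1/2$ gives $\|b-A\bar x_k\|\ge\mu\|\bar x_k\|/2$, so that $\operatorname{be}(\bar x_k)\ge\mu/4\ge u/(4\mu)$. □

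For $\mu$ close to $\sqrt u$, the original method has a backward error of order at least $\sqrt u$ at every step $k\le N$ of this example. For small $u$, Corollary 5.3(i) guarantees a backward error $O(u)$ on the same system.

## 6. Conclusions.

The relation between residual norm and conditioning found in [11] extends to all bases (2.3), and the condition number can be read off from scalar recurrences within an absolute constant. Switching between $w_k$ and the residual cannot keep it bounded, whereas one plane rotation per step makes the basis orthonormal.

For $x_0=0$ and sufficiently small $N^3u\kappa_F(A)$, the modified Gram-Schmidt implementation with this rotation reaches a backward stable solution within $N$ steps. The original method need not do so, but it reaches a relative residual of order $u\kappa_F(A)$, up to a polynomial factor. These statements concern the iterates up to the stopping steps specified in Section 5. Later iterates are not analyzed, and the polynomial factors are not claimed to be optimal.

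## 7. Appendix.

The following algorithm is the one analyzed in Section 5. For a switching rule, its last assignment simply copies $w_k$ or $p_k$. For the rotation rule, it is (4.1).

$$
\begin{array}{l}
r_0=b,\quad \rho_0=\|r_0\|,\quad z_0=p_0=r_0/\rho_0\\
\text{for } k=1,2,\dots\\
\qquad y=Az_{k-1}\\
\qquad \text{for } j=1,\dots,k-1:\quad S_{jk}=w_j^Ty,\quad y\leftarrow y-S_{jk}w_j\\
\qquad S_{kk}=\|y\|,\quad w_k=y/S_{kk}\\
\qquad \zeta_k=w_k^Tr_{k-1},\quad r_k=r_{k-1}-\zeta_kw_k,\quad \rho_k=\|r_k\|\\
\qquad \text{if } x_k \text{ is wanted: solve } S_kt_k=(\zeta_1,\dots,\zeta_k)^T \text{ and form } x_k=Z_{k-1}t_k, \text{ directly or by (4.2)}\\
\qquad \text{stop if } \rho_k=0 \text{ or the stopping test is met}\\
\qquad c_k=\zeta_k/\rho_{k-1},\quad s_k=\rho_k/\rho_{k-1},\quad p_k=r_k/\rho_k\\
\qquad z_k=\alpha_kw_k+\beta_kp_k
\end{array}
$$
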